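# The sharp minimax constant of the Gaussian sequence model under convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neykov showed that local entropy determines the minimax risk $R$ of the Gaussian sequence model over a convex set $K$ up to constant factors. We determine the leading constant as well, again from the geometry of $K$ alone. Call a finite set $S$ a soft $\varepsilon$-packing if, for every $\theta\in S$, the ratio $w(S\cap B(\theta,s))/s^2$ is maximized at a radius $s\ge\varepsilon$, where $w$ is the Gaussian width. Let $\varepsilon^*$ be the supremum of those $\varepsilon$ for which $K$ contains a soft $\varepsilon$-packing whose maximal ratios are all at least $1/(2\sigma)$. We prove that $R\asymp\varepsilon^{*2}$ and
$$R=\frac{\varepsilon^{*2}}2\Big(1+O\big((\sigma/\varepsilon^*)^{2/13}\big)\Big),$$
uniformly over all dimensions, noise levels $\sigma$, and convex sets, bounded or not. With a vanishing change in the noise level, the formula extends to arbitrary sets.

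## 1 Introduction

We observe $Y=\mu+\sigma g$, where $g\sim N(0,I_n)$, the noise level $\sigma>0$ is known, and $\mu$ lies in a known nonempty set $K\subset\mathbb R^n$. The minimax risk is
$$R(K,\sigma)=\inf_{\hat\mu}\sup_{\mu\in K}\mathbb E\|\hat\mu(Y)-\mu\|^2 .$$
For convex $K$, Neykov (2022) proved that
$$R(K,\sigma)\asymp\varepsilon_{\rm loc}^2\wedge\operatorname{diam}(K)^2,\qquad \varepsilon_{\rm loc}=\sup\{\varepsilon:\varepsilon^2/\sigma^2\le\log M^{\rm loc}(\varepsilon)\}.\tag{1}$$
Here $M^{\rm loc}(\varepsilon)$ is the largest size of an $\varepsilon/t$-packing of a set $K\cap B(\theta,\varepsilon)$ with $\theta\in K$, and $t$ is a large constant. The two sides of (1) agree only up to large factors. Leading constants are known for special families, such as ellipsoids and $\ell_p$ balls, by arguments that use their coordinate structure.

We show that a single geometric quantity gives the leading constant for every convex set. Our main result, Theorem 2.8, states that
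$$R(K,\sigma)\asymp\varepsilon^{*2}\qquad\text{and}\qquad\big|R(K,\sigma)-\varepsilon^{*2}/2\big|\le C\sigma^{2/13}(\varepsilon^*)^{24/13},$$
with $\varepsilon^*$ as in the abstract. In particular $R\sim\varepsilon^{*2}/2$ along every sequence of problems with $R/\sigma^2\to\infty$. The definition of $\varepsilon^*$ involves no estimator, prior or divergence, and the upper bound in (1) follows from the theorem in a few lines.

The following picture motivates the formula. Suppose that $\mu=\theta$ belongs to a finite set $S$ and that we run least squares over $S$. Its error is roughly the maximizer of $\sigma w(S\cap B(\theta,s))-s^2/2$. For small $\sigma$ this maximizer is zero. At a critical noise level it jumps to the radius maximizing $w(S\cap B(\theta,s))/s^2$. The theorem says that the minimax risk is half the square of the largest such jump that a subset of $K$ can exhibit at all of its points, at noise levels up to $\sigma$. The factor $1/2$ appears because, at the critical level, the first wrong answer behaves like an independent draw from the posterior.

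Our result identifies the value of the risk. It does not supply an efficient algorithm, and $\varepsilon^*$, like the local entropy, can be hard to evaluate.

### 1.1 Related Literature

Entropy characterizations of minimax rates go back to Le Cam (1973), Birgé (1983) and Yang and Barron (1999). Prasadan and Neykov (2024) extended (1) to star-shaped sets and corrupted data. Further robust versions are due to Peng, Prasadan and Neykov (2026), Peng and Neykov (2026) and Hammami (2026). These results concern rates rather than leading constants.

Pinsker (1980) found the sharp constant for ellipsoids, and Donoho and Johnstone (1994) found it for $\ell_p$ balls. Donoho, Liu and MacGibbon (1990) determined the risk of orthosymmetric quadratically convex sets within a factor $1.25$. We know of no earlier geometric formula that is asymptotically exact for all convex sets.

The comparison of a local width with the parabola $s^2/(2\sigma)$ comes from the analysis of least squares by Chatterjee (2014). He also showed that least squares over $K$ itself can be far from minimax. Pathak and Zhivotovskiy (2026) and Zadik (2026) express the Gaussian width as a least squares risk integrated over noise levels, and compare it with minimax and Bayes risks up to constants.

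The jump of the mean squared error at a critical noise level is known for capacity-achieving codes (Merhav, Guo and Shamai, 2010; Reeves and Pfister, 2019). It is also known as the all-or-nothing phenomenon (Niles-Weed and Zadik, 2020).

Our proofs borrow several tools:

- a finite-difference form of the relation between information and estimation error (Guo, Shamai and Verdú, 2005);
- Gaussian sample splitting (Nemirovski, 2000) and $Q$-aggregation (Dai, Rigollet and Zhang, 2012);
- the blowing-up method (Ahlswede, Gács and Körner, 1976);
- coding bounds based on the information density (Shannon, 1957; Verdú and Han, 1994).

### 1.2 Organization

Section 2 proves the main theorem. Section 3 recovers the entropy bound and gives two further applications. Section 4 treats arbitrary sets, Section 5 treats adaptivity, and Section 6 lists open questions.

### 1.3 Notation

The norm is Euclidean, $B(\theta,s)$ is the closed ball, and $w(T)=\mathbb E\max_{x\in T}\langle g,x\rangle$. The letters $c,C$ denote positive absolute constants whose values may vary, and $\asymp$ means equality up to such constants. A set is star-shaped if it contains the segments joining one of its points to all the others. Every convex set is star-shaped. Estimators may be randomized, which does not change $R$ by Jensen's inequality.

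We use the following standard facts. See Boucheron, Lugosi and Massart (2013), and Maurey (1991) for (G3).

- **(G1)** If $F$ is $\ell$-Lipschitz, then $\mathbb Ee^{\lambda(F(g)-\mathbb EF(g))}\le e^{\lambda^2\ell^2/2}$. Hence $\mathbb P(F(g)\ge\mathbb EF(g)+y)\le e^{-y^2/(2\ell^2)}$ for $y\ge0$.
- **(G2)** If $F$ is locally Lipschitz, then $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2$.
- **(G3)** If $A$ is closed, then $\mathbb E\exp(\operatorname{dist}(g,A)^2/4)\le1/\mathbb P(g\in A)$.
- **(G4)** (Sudakov) If $T$ is finite and $s$-separated, then $s\sqrt{\log|T|}\le Cw(T)$.
- **(G5)** (Sudakov–Fernique) If $\Phi$ is $\ell$-Lipschitz on a finite set $T$, then $w(\Phi(T))\le\ell\,w(T)$.

## 2 Main Results

**Definition 2.1 (Soft packing).** Let $S\subset\mathbb R^n$ be finite with $|S|\ge2$. For $\theta\in S$ put
$$w_\theta(s)=w(S\cap B(\theta,s)),\qquad\kappa(\theta)=\max_{s>0}\frac{w_\theta(s)}{s^2}.$$
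We call $S$ a *soft $\varepsilon$-packing* if, for every $\theta\in S$, this maximum is attained at some $s\ge\varepsilon$. With $\sup\emptyset=0$, define
$$\varepsilon^*(K,\sigma)=\sup\Big\{\varepsilon:\ K\text{ contains a soft $\varepsilon$-packing $S$ with }\min_{\theta\in S}\kappa(\theta)\ge\frac1{2\sigma}\Big\}.$$

The function $w_\theta$ is a step function that vanishes near zero, so every maximizer is a distance from $\theta$ to another point of $S$. Thus an ordinary $\varepsilon$-packing is a soft one, and $\varepsilon^*\le\operatorname{diam}(K)$. Clearly $\varepsilon^*$ is nondecreasing in $\sigma$.

**Lemma 2.2.** The risk $R(K,\sigma)$ is at most $n\sigma^2$ and is nondecreasing in $\sigma$. It equals the supremum of $R(F,\sigma)$ over finite $F\subset K$. If $K$ is star-shaped, then $R(K,t\sigma)\le t^2R(K,\sigma)$ for $t\ge1$.

*Proof.* The first two claims follow by using $Y$ as the estimator and by adding independent noise.

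Fix $\theta_0\in K$ and $r>\sup_FR(F,\sigma)$. For $\theta\in K$, consider the set of $f\in L^2(\mathbb P_{\theta_0};\mathbb R^n)$ with $\mathbb E_\theta\|f-\theta\|^2\le r$. It is convex, and it is closed by Fatou's lemma and the equivalence of the Gaussian measures. Hence it is weakly closed. The set for $\theta_0$ is weakly compact, and any finitely many of these sets intersect. So they all intersect, and $R(K,\sigma)\le r$.

Finally, if $K$ is star-shaped about $0$, then $R(K,t\sigma)=t^2R(K/t,\sigma)$ and $K/t\subset K$. ∎

### 2.1 Lower Bound

We first show that a soft packing forces a large risk. The maximum in Definition 2.1 need only be attained approximately.

**Proposition 2.3.** Let $K$ be any set, let $0<a\le1/8$, and let $S\subset K$ be finite with $|S|\ge2$. Suppose that every $\theta\in S$ satisfies $\kappa(\theta)\ge1/(2\sigma)$ and $w_\theta(r)\ge(1-a^2)\kappa(\theta)r^2$ for some $r=r(\theta)\ge\varepsilon>0$. Then
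$$\varepsilon^2\le(2+Ca)\,R(K,(1+a)\sigma)+Ca^{-11}\sigma^2 .$$

*Proof.* Put $b=a^2$ and $\tau_j=\sigma(1+b)^{-j}$ for $j\ge1$. Partition $S$ according to the interval $(\tau_j,(1+b)\tau_j]$ that contains $1/(2\kappa(\theta))$. Since $\sum_jb\tau_j/\sigma=1$, some class $T$, with lower endpoint $\tau$, satisfies $|T|/|S|\ge b\tau/\sigma$.

Let $\theta$ be uniform on $T$, and let $H(s)$ be the conditional Shannon entropy of $\theta$ given $\theta+sg$. We compare the noise levels $u=(1+a)\tau$ and $v=\tau/(1+b)$.

*Step 1: $H(u)$ is large.* Let $p_\nu$ be the density of $N(\nu,u^2I)$, and let $Y=\theta+ug$. The ratio $\sum_Sp_\nu(Y)/\sum_Tp_\nu(Y)$ has mean $|S|/|T|$. By Jensen's inequality,
$$H(u)=\mathbb E\log\sum_{\nu\in T}\frac{p_\nu(Y)}{p_\theta(Y)}\ge\mathbb E\log\sum_{\nu\in S}\frac{p_\nu(Y)}{p_\theta(Y)}-\log\frac\sigma{b\tau}.$$
We have $\log(p_\nu(Y)/p_\theta(Y))=\langle g,\nu-\theta\rangle/u-\|\nu-\theta\|^2/(2u^2)$. Keep only the largest term with $\nu\in B(\theta,r)$. Conditionally on $\theta$, the last expectation is then at least
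$$\frac{w_\theta(r)}u-\frac{r^2}{2u^2}\ge\frac{r^2}{2u^2}\Big(\frac{(1-b)(1+a)}{1+b}-1\Big)\ge\frac{(a-3a^2)\varepsilon^2}{2u^2}.$$
Therefore
$$(a-3a^2)\varepsilon^2\le2u^2H(u)+2u^2\log\frac\sigma{b\tau}.\tag{2}$$

*Step 2: $H(v)$ is small.* For $\theta\in T$ and all $s$ we have $w_\theta(s)\le s^2/(2\tau)$. Two points at distance $s$ have width $s/\sqrt{2\pi}$, so $T$ is $\tau/2$-separated. By (G4),
$$\log|T\cap B(\theta,k\tau)|\le Ck^4\qquad(\theta\in T,\ k\ge0).$$
Let $\hat\theta$ be a point of $T$ nearest to $\theta+vg$, and let $J=\lceil\|\hat\theta-\theta\|/\tau\rceil$. If $J=k\ge1$, then
$$\max_{\nu\in T\cap B(\theta,k\tau)}\langle g,\nu-\theta\rangle\ge\frac{\|\hat\theta-\theta\|^2}{2v}\ge\frac{(1+b)(k-1)^2\tau}2 .$$
Given $\theta$, the maximum is $k\tau$-Lipschitz in $g$ and has mean at most $k^2\tau/2$. For $k\ge8/b$, the right side exceeds $k^2\tau/2$ by at least $bk^2\tau/4$. For these $k$, (G1) gives $\mathbb P(J=k)\le e^{-b^2k^2/32}$, and hence $\mathbb EJ^4\le Cb^{-5}$.

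The entropy of $J$ is at most $1+\mathbb EJ$, and $\theta\in T\cap B(\hat\theta,J\tau)$. It follows that
$$H(v)\le1+\mathbb EJ+C\,\mathbb EJ^4\le Cb^{-5}.\tag{3}$$

*Step 3: the risk controls the difference.* Put $h=v^{-2}-u^{-2}$ and $Y'=\theta+h^{-1/2}g'$, with $g'$ an independent copy of $g$. By sufficiency, observing $(Y,Y')$ is equivalent to one observation at noise level $v$. Thus, for any nonrandomized estimator $f$,
$$H(u)-H(v)=I(\theta;Y'\mid Y)\le\mathbb E\,\mathrm{KL}\big(N(\theta,I/h)\,\|\,N(f(Y),I/h)\big)=\frac h2\,\mathbb E\|f(Y)-\theta\|^2 .$$
So $2u^2(H(u)-H(v))\le(u^2/v^2-1)R(K,u)\le(2a+Ca^2)R(K,u)$.

Combine this with (2) and (3). Since $u\le2\tau$ and $\tau^2\log(\sigma/\tau)\le\sigma^2$, we obtain
$$(a-3a^2)\varepsilon^2\le(2a+Ca^2)R(K,(1+a)\sigma)+Ca^{-10}\sigma^2 .$$
Divide by $a-3a^2$. ∎

### 2.2 Upper Bound

To bound the risk by $\varepsilon^{*2}/2$, we must construct a soft packing at scale close to $\sqrt{2R}$. We first find a prior under which two posterior draws are exponentially unlikely to be noticeably closer than $\sqrt{2R}$. We then sample a finite set from this prior and prune it.

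The first lemma is a countable version of the $Q$-aggregation bound of Dai, Rigollet and Zhang (2012). The proof follows theirs.

**Lemma 2.4.** Let $\nu_1,\nu_2,\ldots\in\mathbb R^n$ and $Z=\theta+sg$. There is a measurable function $\hat\nu$ of $Z$ and $(\nu_j)$ such that, for all $\theta$, $J\ge1$ and $y\ge0$, with probability at least $1-e^{-y}$,
$$\|\hat\nu-\theta\|^2\le\|\nu_J-\theta\|^2+Cs^2(1+\log J+y).$$

*Proof.* For a finitely supported rational probability vector $\lambda$, put $\nu_\lambda=\sum_j\lambda_j\nu_j$, $V(\lambda)=\sum_j\lambda_j\|\nu_j-\nu_\lambda\|^2$ and
$$Q(\lambda)=\|Z-\nu_\lambda\|^2+\tfrac12V(\lambda)+8s^2\sum_j\lambda_j\log(2j^2).$$
In a fixed enumeration, take the first $\lambda$ with $Q(\lambda)\le\inf Q+s^2$, and set $\hat\nu=\nu_\lambda$.

The function $Q(\lambda)-\|\nu_\lambda\|^2/2$ is affine. Comparing $\lambda$ with $(\lambda+e_J)/2$ therefore gives
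$$Q(\lambda)\le Q(e_J)-\tfrac14\|\hat\nu-\nu_J\|^2+2s^2 .$$
Substitute $Z=\theta+sg$ and use $V(\lambda)+\|\hat\nu-\nu_J\|^2=\sum_j\lambda_j\|\nu_j-\nu_J\|^2$. This yields
$$\|\hat\nu-\theta\|^2-\|\nu_J-\theta\|^2\le2s^2+8s^2\log(2J^2)+8s^2\sup_j\Big[\frac{\langle g,\nu_j-\nu_J\rangle}{4s}-\frac{\|\nu_j-\nu_J\|^2}{32s^2}-\log(2j^2)\Big].$$
The exponential of the $j$th bracket has mean $1/(2j^2)$. So the supremum exceeds $y$ with probability at most $e^{-y}$. ∎

Next, a slight reduction of the noise turns a small success probability into a large one, at almost the same radius.

**Lemma 2.5.** Let $\sigma>0$ and $0<\eta\le1$. For every estimator $f$ there is an estimator $\tilde f$ with the following property. If $\theta\in\mathbb R^n$, $\rho\ge0$ and $L\ge1$ satisfy
$$\mathbb P\big(\|f(\theta+(1+\eta)\sigma g)-\theta\|\le\rho\big)\ge e^{-L},$$
then for all $y\ge0$,
$$\mathbb P\big(\|\tilde f(\theta+\sigma g)-\theta\|^2>\rho^2+C\sigma^2(L+y)/\eta^2\big)\le e^{-y}.$$
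In particular, the risk of $\tilde f$ at $\theta$ is at most $\rho^2+C\sigma^2L/\eta^2$.

*Proof.* Let $Y=\theta+\sigma g$, and let $\zeta_0,\zeta_1,\ldots$ be independent standard Gaussian vectors. The vectors
$$Y_1=Y+\sqrt\eta\,\sigma\zeta_0,\qquad Y_2=Y-\sigma\zeta_0/\sqrt\eta$$
are independent. Their noise variances are $(1+\eta)\sigma^2$ and $s^2=(1+1/\eta)\sigma^2\le2\sigma^2/\eta$. Put $h^2=\eta(1+\eta)\sigma^2$ and $\nu_j=f(Y_1+h\zeta_j)$, with fresh randomization for each $j\ge1$. Define $\tilde f$ by applying Lemma 2.4 to $Y_2$ and $(\nu_j)$.

Let $\phi(z)=\mathbb P(\|f(z+h\zeta_1)-\theta\|\le\rho)$, a continuous function. Since $Y_1+h\zeta_1$ has noise level $(1+\eta)\sigma$, we have $\mathbb E\phi(Y_1)\ge e^{-L}$. So the set $A=\{\phi\ge e^{-L}/2\}$ satisfies $\mathbb P(Y_1\in A)\ge e^{-L}/2$. By (G3), with probability at least $1-e^{-y}$,
$$\operatorname{dist}(Y_1,A)^2/h^2\le4(L+1+y)/\eta .$$
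Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives $\phi(z')^2\le\phi(z)e^{\|z-z'\|^2/h^2}$. On the event above, it follows that $\log(1/\phi(Y_1))\le C(L+y)/\eta$.

Let $J$ be the first index with $\|\nu_J-\theta\|\le\rho$. Given $Y_1$, its mean is $1/\phi(Y_1)$. By Markov's inequality, $\log J\le C(L+y)/\eta$ with probability at least $1-2e^{-y}$. Apply Lemma 2.4 conditionally on $(\nu_j)$, and replace $y$ by $y+\log3$. ∎

For a set $K$ and parameters $u>0$, $0<\eta\le1$ and $0<\delta\le1/(36C_0)$, write
$$R=R(K,u),\qquad D=R/u^2,\qquad L=\delta\eta^2D,\qquad s_0^2=2\big(1-3\sqrt{C_0\delta}\big)R .$$
Here $C_0$ is a large absolute constant, fixed in the next proof. We call $(u,\eta,\delta)$ *regular* if
$$R(K,(1+\eta)u)\le(1+\delta)R\big(K,u/(1+\eta)\big),\qquad D\ge3,\qquad L\ge C_1\sqrt{D\log D},\tag{4}$$
where $C_1$ is another large absolute constant. In that case $R\le s_0^2\le2R$, $D\ge L\ge C_1$, and $\delta/2\ge1/D\ge e^{-L}$.

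**Lemma 2.6.** If $(u,\eta,\delta)$ is regular, there is a finitely supported prior $\pi$ on $K$ with the following property. If $\theta\sim\pi$, $Y=\theta+ug$, and $\nu$ is a fresh draw from the posterior given $Y$, then
$$\mathbb P(\|\nu-\theta\|\le s_0)\le5e^{-L}.$$

*Proof.* Put $\Delta=C_0\delta$. By (4), some estimator has maximal risk at most $(1+2\delta)R$ at noise level $(1+\eta)u$. By Markov's inequality, its squared error is at most $(1+\delta)(1+2\delta)R$ with probability at least $\delta/2\ge e^{-L}$. Apply Lemma 2.5 with $y=L$, noting that $u^2L/\eta^2=\delta R$. If $C_0$ is large, we obtain an estimator $\hat\mu$ at noise level $u$ with
$$\sup_{\mu\in K}\mathbb P_\mu\big(\|\hat\mu-\mu\|^2>(1+\Delta)R\big)\le e^{-L}.\tag{5}$$

By (4) and Lemma 2.2, some finite $F\subset K$ has $R(F,u/(1+\eta))>(1-\delta)R$. We claim that some prior $\pi$ on $F$ satisfies
$$\mathbb P\big(\|f(Y)-\theta\|^2\le(1-\Delta)R\big)\le e^{-L}\quad\text{for every estimator }f.\tag{6}$$
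Suppose not. The vectors of success probabilities of randomized estimators form a convex subset of $[0,1]^F$. By the finite-dimensional minimax theorem, one estimator then succeeds with probability at least $e^{-2L}$ at every point of $F$. Lemma 2.5 gives $R(F,u/(1+\eta))\le(1-\Delta+C\delta)R$. This is a contradiction when $C_0$ is large, so the claim holds.

Take this prior, and randomize $\hat\mu$ independently of everything else. The pairs $(\theta,\hat\mu)$ and $(\nu,\hat\mu)$ have the same law. By (5) and (6), outside an event of probability at most $4e^{-L}$, both $\|\theta-\hat\mu\|^2$ and $\|\nu-\hat\mu\|^2$ lie in $[(1-\Delta)R,(1+\Delta)R]$. If in addition $\|\nu-\theta\|\le s_0$, then
$$\langle\theta-\hat\mu,\nu-\hat\mu\rangle\ge(3\sqrt\Delta-\Delta)R\ge2\sqrt\Delta\,R,$$
and hence
$$\big\|\theta-\hat\mu-\sqrt\Delta(\nu-\hat\mu)\big\|^2\le\big(1+\Delta-4\Delta+\Delta(1+\Delta)\big)R\le(1-\Delta)R .$$
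But $\hat\mu+\sqrt\Delta(\nu-\hat\mu)$ is a randomized estimator. By (6), this last event has probability at most $e^{-L}$. ∎

**Proposition 2.7.** If $(u,\eta,\delta)$ is regular, then $K$ contains a soft $s_0$-packing $S$ with
$$\min_{\theta\in S}\kappa(\theta)\ge\frac1{2(1+\eta)u}.$$
Thus $\varepsilon^*(K,(1+\eta)u)\ge s_0$. Moreover, $S$ is $u\sqrt{L/6}$-separated.

*Proof.* Rescale so that $u=1$, and put $x=L/6$. Take $\pi,\theta,Y,\nu$ from Lemma 2.6. Let $p_\theta$ be the density of $N(\theta,I)$, let $q=\sum_\theta\pi(\theta)p_\theta$, and let $m(y)$ be the posterior mean. The Bayes risk is at most the minimax risk, so
$$\mathbb E\|\theta-m(Y)\|^2\le D,\qquad\mathbb E\|\nu-\theta\|^2\le2D.$$

*Step 1: typical observations.* Define
$$i(\theta,y)=\log\frac{p_\theta(y)}{q(y)},\qquad d(\theta)=\mathbb E_g\,i(\theta,\theta+g),\qquad k(\theta)=\lfloor d(\theta)\rfloor .$$
Since $\nabla_yi(\theta,y)=\theta-m(y)$, (G2) and Chebyshev's inequality give
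$$\mathbb P\big(|i(\theta,Y)-k(\theta)|>x\big)\le D/(x-1)^2.\tag{7}$$

The label $k(\theta)$ may take very many values, but $Y$ confines it to a short list. Indeed, $\psi(y)=\log q(y)+\|y\|^2/2$ is convex with gradient $m$, and $d(\theta)=\|\theta\|^2/2-\mathbb E_g\psi(\theta+g)+\text{const}$. Hence
$$d(\nu)-d(\theta)\le\langle\theta-\mathbb E_gm(\theta+g),\nu-\theta\rangle+\|\nu-\theta\|^2/2 .$$
By Jensen's inequality and Cauchy–Schwarz, $\mathbb E(d(\nu)-d(\theta))_+\le(1+\sqrt2)D$. The pair $(\theta,\nu)$ is exchangeable, so $\mathbb E|k(\nu)-k(\theta)|\le6D$.

For each label $k$ of positive probability $\alpha_k$, let $\pi_k$ be the prior conditioned on that label, and let $q_k=\sum_\theta\pi_k(\theta)p_\theta$. The posterior probability of the label is $P(k\mid y)=\alpha_kq_k(y)/q(y)$. At most $3D^2$ labels lie within $D^2$ of $k(\nu)$. Conditioning on $(Y,\nu)$, we obtain
$$\mathbb P\big(P(k(\theta)\mid Y)<e^{-x}\big)\le\mathbb P\big(|k(\theta)-k(\nu)|>D^2\big)+3D^2e^{-x}\le\frac6D+3D^2e^{-x}.\tag{8}$$

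Let $A_\theta$ be the set of $y$ with $|i(\theta,y)-k(\theta)|\le x$ and $P(k(\theta)\mid y)\ge e^{-x}$. If $C_1$ is large, (7) and (8) give $\mathbb P(Y\notin A_\theta)\le1/16$. With $k=k(\theta)$,
$$e^{k-x}q\le p_\theta\le\alpha_ke^{k+2x}q_k\qquad\text{on }A_\theta.\tag{9}$$

*Step 2: a set without nearby competitors.* For each label $k$, draw $N_k=\lceil\alpha_ke^{k+3x}\rceil$ independent points $\theta_j$ from $\pi_k$. Call $y$ *bad for $\theta_j$* if $y\notin A_{\theta_j}$, or if some $l\ne j$ satisfies
$$\|\theta_l-\theta_j\|\le s_0\quad\text{and}\quad p_{\theta_l}(y)\ge e^{-x}p_{\theta_j}(y).$$
Let $\beta_j$ be the probability, given the sample, that $\theta_j+g$ is bad for $\theta_j$.

Fix $\theta_j$ and $y\in A_{\theta_j}$. By (9), an index $l$ as above must have $p_{\theta_l}(y)/q(y)\ge e^{k-2x}$. The probability that such an index exists is therefore at most
$$(N_k-1)\frac{e^{2x-k}}{\alpha_k}\sum_{z\in B(\theta_j,s_0)}\frac{\pi(z)p_z(y)}{q(y)}\le e^{5x}\,\mathbb P\big(\nu\in B(\theta_j,s_0)\mid Y=y\big).$$
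Average over $y$, over the sample, and over $k$ with weights $\alpha_k$. By Lemma 2.6, the mean of $N_k^{-1}\sum_j\beta_j$ is at most $1/16+5e^{5x-L}\le1/8$.

Fix a label $k$ and a sample for which this average is at most $1/8$. Keep the points with $\beta_j\le1/4$, and keep their bad sets unchanged. These points are distinct, because a repeated point has $\beta_j=1$. They form a set $S_0$ with
$$|S_0|\ge\alpha_ke^{k+3x}/2.\tag{10}$$

*Step 3: a distant competitor for every point.* Starting from $S_0$, delete points one at a time. A point $\theta$ may be deleted if the set
$$E_\theta=\{y\in A_\theta:\ p_\theta(y)>2p_z(y)\text{ for every other remaining point }z\}$$
has $p_\theta$-probability at least $1/2$. Let $S$ be what remains when no deletion is possible.

For a deleted point, let $E_\theta$ denote this set at the time of deletion. Fix $y$, and list the deleted points with $y\in E_\theta$ in order of deletion. Their densities at $y$ decrease by a factor of at least two at each step. By (9),
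$$\sum_{\theta\text{ deleted}}p_\theta(y)\mathbf 1_{E_\theta}(y)\le2\alpha_ke^{k+2x}q_k(y).$$
Integrating shows that at most $4\alpha_ke^{k+2x}$ points are deleted. Since $e^x>8$, (10) shows that $S$ is nonempty.

Let $\theta\in S$. With probability at least $1/4$, the observation $y=\theta+g$ is neither bad for $\theta$ nor in $E_\theta$. Then some $z\in S\setminus\{\theta\}$ has $p_z(y)\ge p_\theta(y)/2$, and necessarily $\|z-\theta\|>s_0$. Thus $|S|\ge2$, and for every $\theta\in S$,
$$\mathbb P\Big(\exists z\in S:\ \|z-\theta\|>s_0,\ \langle g,z-\theta\rangle\ge\tfrac12\|z-\theta\|^2-1\Big)\ge\tfrac14.\tag{11}$$

*Step 4: from probabilities to widths.* Fix $\theta\in S$. Let $s\le s_0$ be such that $U=(S\cap B(\theta,s))\setminus\{\theta\}$ is nonempty, and put $X=\max_{z\in U}\langle g,z-\theta\rangle$. Unless $\theta+g$ is bad for $\theta$, we have $X<s^2/2-x$. So this inequality holds with probability at least $3/4$.

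By (G2), $\operatorname{Var}X\le s^2$, and Chebyshev's inequality gives $\mathbb EX\le s^2/2-x+2s$. Since $\mathbb EX\ge0$ and $3s\le3\sqrt{2D}\le x/2$,
$$0\le w_\theta(s)=\mathbb E\max(X,0)\le\mathbb EX+s\le(s^2-x)/2 .$$
This forces $s^2\ge x$. As $s_0^2\ge D\ge x$, the separation claim follows. We also obtain
$$\sup_{s\le s_0}\frac{w_\theta(s)}{s^2}\le\frac12-\frac x{4D}.\tag{12}$$

Now split the event in (11) according to $j=\lceil\|z-\theta\|\rceil$. Since $\sum_{j>s_0}j^{-2}<1/4$, there is an integer $j>s_0$ such that
$$\mathbb P\Big(\max_{z\in S\cap B(\theta,j)}\langle g,z-\theta\rangle\ge\tfrac12(j-1)^2-1\Big)\ge j^{-2}.$$
By (G1), $w_\theta(j)\ge(j-1)^2/2-1-2j\sqrt{\log j}$. Using $j>\sqrt D$ and (4) with $C_1$ large,
$$\frac{w_\theta(j)}{j^2}\ge\frac12-C\sqrt{\frac{\log D}D}\ge\frac12-\frac x{8D}.\tag{13}$$
By (12) and (13), the maximum defining $\kappa(\theta)$ is attained beyond $s_0$. Finally, the right side of (13) equals $(1-\delta\eta^2/24)/2$, which is at least $1/(2(1+\eta))$. ∎

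We can now combine the two bounds.

**Theorem 2.8.** Let $K\subset\mathbb R^n$ be convex, or more generally star-shaped, and let $\sigma>0$. With $\varepsilon^*=\varepsilon^*(K,\sigma)$,
$$c\,\varepsilon^{*2}\le R(K,\sigma)\le C\varepsilon^{*2}\qquad\text{and}\qquad\Big|R(K,\sigma)-\frac{\varepsilon^{*2}}2\Big|\le C\sigma^{2/13}(\varepsilon^*)^{24/13}.$$
The set $K$ need not be bounded or closed.

*Proof.* Put $M=R(K,\sigma)/\sigma^2$. First suppose that $M$ exceeds a large absolute constant. Proposition 2.3 with $a=M^{-1/12}$, together with Lemma 2.2, gives
$$\varepsilon^{*2}\le2\big(1+CM^{-1/12}\big)R(K,\sigma).$$

For the reverse inequality, take $\eta=M^{-2/13}$, $\delta=5\eta$ and $u=\sigma/(1+\eta)$. Since $(1+\eta)^4\le1+\delta$, Lemma 2.2 gives the first condition in (4). It also gives $M\le D\le4M$. Hence $L\ge5M^{7/13}\ge C_1\sqrt{D\log D}$, and the triple is regular. By Proposition 2.7,
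$$\varepsilon^{*2}\ge2(1-C\sqrt\eta)R(K,u)\ge2\big(1-CM^{-1/13}\big)R(K,\sigma).$$
Both claims follow in this case.

Now suppose that $M\le C$. If $K$ is a single point, both quantities vanish. Otherwise $K$ contains a segment of length $\ell=(\sigma\wedge\operatorname{diam}K)/3$. Its endpoints form a soft $\ell$-packing with $\kappa=1/(\ell\sqrt{2\pi})\ge1/(2\sigma)$, so $\varepsilon^*\ge\ell$. Le Cam's two-point bound gives $R(K,\sigma)\ge c\ell^2$.

Conversely, both $R(K,\sigma)$ and $\varepsilon^{*2}$ are at most $\operatorname{diam}(K)^2$. Both are also at most $C\sigma^2$, the latter by Proposition 2.3 with $a=1/8$. Thus both are of order $\ell^2$. This proves the first claim, and the second follows because $\varepsilon^*\le C\sigma$. ∎

**Remark 2.9.** Some condition such as $\varepsilon^*/\sigma\to\infty$ is needed for $R\sim\varepsilon^{*2}/2$. For a segment of length $\ell=o(\sigma)$, we have $\varepsilon^*=\ell$ and $R\sim\ell^2/4$.

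## 3 Examples

### 3.1 The Local Entropy Bound

The lower bound in (1) is an application of Fano's inequality. The harder upper bound follows from Theorem 2.8, with an explicit constant and for every packing ratio $t>1$.

**Corollary 3.1.** If $K$ is convex, then $\varepsilon^*\le\sqrt8\,\frac t{t-1}\,\varepsilon_{\rm loc}$. Consequently $R(K,\sigma)\le C(\frac t{t-1})^2\varepsilon_{\rm loc}^2$, and $C$ may be replaced by $4+o(1)$ when $R(K,\sigma)/\sigma^2\to\infty$.

*Proof.* Let $S\subset K$ be a soft $\varepsilon$-packing with $\min\kappa\ge1/(2\sigma)$. Choose $\theta\in S$ with the largest value $\kappa=\kappa(\theta)$, and let $r\ge\varepsilon$ attain it. Take a maximal $r/t$-packing $z_1,\ldots,z_N$ of $S\cap B(\theta,r)$. It is also an $r/t$-cover.

Each variable $\max_{z\in S\cap B(z_j,r/t)}\langle g,z-\theta\rangle$ has mean at most $\kappa r^2/t^2$ and is $r(1+1/t)$-Lipschitz in $g$. By (G1),
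$$\kappa r^2=w_\theta(r)\le\kappa r^2/t^2+r(1+1/t)\sqrt{2\log N}.$$
Thus $\log N\ge r'^2/\sigma^2$, where $r'=(1-1/t)r/\sqrt8$. Shrinking the $z_j$ toward $\theta$ by the factor $r'/r$ shows that $M^{\rm loc}(r')\ge N$. Hence $\varepsilon_{\rm loc}\ge r'$. ∎

### 3.2 Simplices

Let $S=\{he_1,\ldots,he_n\}$ with $n\ge2$, let $K=\operatorname{conv}S$, and put $m_n=\mathbb E\max_ig_i\sim\sqrt{2\log n}$. For each vertex, $w_\theta(s)$ is zero for $s<\sqrt2h$ and equals $hm_n$ from there on. So $S$ is a soft $\sqrt2h$-packing with $\kappa=m_n/(2h)$.

If $h\le\sigma m_n$, it follows that $\varepsilon^*=\operatorname{diam}K=\sqrt2h$, and Theorem 2.8 gives
$$R(K,\sigma)=h^2\big(1+O((\sigma/h)^{2/13})\big).$$
This recovers the classical constant for a single spike with $1\ll h/\sigma\le m_n$. The critical height $\sigma\sqrt{2\log n}$ comes from the threshold $1/(2\sigma)$ in Definition 2.1.

### 3.3 Nearly Isometric Sets

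The leading constant is stable under small distortions of the metric. The distortion may be nonlinear and may change the dimension.

**Corollary 3.2.** Let $K\subset\mathbb R^n$ and $K'\subset\mathbb R^{n'}$ be star-shaped, with $R_0=R(K,\sigma)>0$. Suppose that a map $\Phi:K\to K'$ satisfies
$$\big|\,\|\Phi(x)-\Phi(y)\|-\|x-y\|\,\big|\le\beta\big(\|x-y\|+\sqrt{R_0}\big)\qquad(x,y\in K).$$
Then
$$R(K',\sigma)\ge\big(1-C\beta^{1/5}-C(\sigma^2/R_0)^{1/13}\big)R_0 .$$
If $\Phi$ is onto, then $R(K',\sigma)/R_0\to1$ as $\beta\to0$ and $R_0/\sigma^2\to\infty$.

*Proof.* Put $\eta=\beta^{2/5}\vee(\sigma^2/R_0)^{2/13}$. We may assume that $\eta$ is small. As in the proof of Theorem 2.8, the triple $(\sigma/(1+\eta),\eta,5\eta)$ is regular. Take $S$ from Proposition 2.7, for which $s_0^2\ge2(1-C\sqrt\eta)R_0$.

The set $S$ is $c\eta^{3/2}\sqrt{R_0}$-separated. So $\Phi$ changes its distances by factors in $[1-\iota,1+\iota]$, with $\iota\le C\eta$. By (G5), the local widths $w'$ of $\Phi(S)$ satisfy
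$$(1-\iota)\,w_\theta\Big(\frac s{1+\iota}\Big)\le w'_{\Phi(\theta)}(s)\le(1+\iota)\,w_\theta\Big(\frac s{1-\iota}\Big).$$
Hence $w'_{\Phi(\theta)}(s)/s^2\le(1+C\eta)\kappa(\theta)$ for all $s$. This ratio is at least $(1-C\eta)\kappa(\theta)$ at $s=(1+\iota)r$, where $r\ge s_0$ attains $\kappa(\theta)$.

Apply Proposition 2.3 to $\Phi(S)$, with noise level $(1+C\eta)\sigma$ and $a=C\sqrt\eta$. With Lemma 2.2, it gives
$$s_0^2\le(2+C\sqrt\eta)R(K',\sigma)+C\eta^{-11/2}\sigma^2 .$$
The last term is at most $C\eta R_0$, which proves the first claim.

If $\Phi$ is onto and $\eta$ is small, then $R(K',\sigma)\ge R_0/4$. A right inverse of $\Phi$ then satisfies the hypothesis with $4\beta$ in place of $\beta$ and with $K,K'$ exchanged. This gives the second claim. ∎

## 4 Arbitrary Sets

For large $R/\sigma^2$, star-shapedness was used only to compare nearby noise levels. If the noise level may change slightly, no assumption on $K$ is needed.

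**Theorem 4.1.** For every nonempty $K\subset\mathbb R^n$, $\sigma>0$ and $0<\gamma<1$,
$$2(1-\gamma)R\Big(K,\frac\sigma{1+\gamma}\Big)-\frac{C\sigma^2}{\gamma^{20}}\le\varepsilon^*(K,\sigma)^2\le2(1+\gamma)R\big(K,(1+\gamma)\sigma\big)+\frac{C\sigma^2}{\gamma^{20}}.$$

*Proof.* The right inequality is Proposition 2.3 with $a=\gamma/C$.

For the left inequality, put $\sigma_0=\sigma/(1+\gamma)$ and $M_0=R(K,\sigma_0)/\sigma_0^2$. We may assume that $M_0\ge C'\gamma^{-20}$ for a large absolute constant $C'$, since otherwise the left side is negative. Set $\delta=M_0^{-1/10}$ and define recursively
$$M_j=R(K,\sigma_j)/\sigma_0^2,\qquad\eta_j=M_j^{-3/20},\qquad\sigma_{j+1}=(1+\eta_j)^2\sigma_j .$$
Suppose that $M_{j+1}>(1+\delta)M_j$ for all $j<l$. Then
$$\sum_{j\le l}\eta_j\le CM_0^{-3/20}/\delta=CM_0^{-1/20}.$$
For large $C'$ this gives $\sigma_{l+1}\le\sigma\le2\sigma_0$, and so $(1+\delta)^lM_0\le M_l\le4n$. Hence there is a first index $l$ with $M_{l+1}\le(1+\delta)M_l$, and it satisfies $\sigma_{l+1}\le\sigma$.

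For $u=(1+\eta_l)\sigma_l$ we have $M_l/4\le D\le2M_l$ and $L=\delta\eta_l^2D\ge M_l^{3/5}/4$. So $(u,\eta_l,\delta)$ is regular, and Proposition 2.7 gives
$$\varepsilon^*(K,\sigma)^2\ge2(1-C\sqrt\delta)R(K,u)\ge2(1-\gamma)R(K,\sigma_0).\qquad∎$$

**Remark 4.2.** The change of noise level cannot be removed. For the vertex set $S$ of Section 3.2, $\varepsilon^*(S,\sigma)$ jumps from $0$ to $\sqrt2h$ at $\sigma=h/m_n$, whereas $R(S,\sigma)$ is continuous in $\sigma$.

## 5 Adaptivity

The same quantity decides, with the sharp constant, which pointwise risk bounds can be attained by a single estimator. The criterion is imposed on the sublevel sets of the proposed bound.

**Theorem 5.1.** Let $r:K\to[\sigma^2,\infty)$ be any function, let $K_t=\{\mu\in K:r(\mu)\le t\}$ for $t>0$, and let $0<\gamma\le1/2$.

1. Suppose that some estimator has risk at most $r(\mu)$ at every $\mu\in K$, at noise level $(1+\gamma)\sigma$. Then $\varepsilon^*(K_t,\sigma)^2\le2(1+\gamma)t+C\gamma^{-20}\sigma^2$ for all $t$.
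2. Suppose that $\varepsilon^*(K_t,\sigma)^2\le2t$ for all $t$. Then some estimator has risk at most $(1+C\gamma)r(\mu)+C\gamma^{-20}\sigma^2$ at every $\mu\in K$, at noise level $\sigma/(1+\gamma)^2$.

*Proof.* The first part is Theorem 4.1 applied to $K_t$.

For the second, put $t_j=(1+\gamma)^j\sigma^2$ for $j\ge1$. By Theorem 4.1, at noise level $\sigma/(1+\gamma)$ there is an estimator $f_j$ whose risk on $K_{t_j}$ is at most $b_j=(1+2\gamma)t_j+C\gamma^{-20}\sigma^2$. Let $f$ use $f_j$ with probability $\gamma\sigma^2/t_j$.

Given $\mu$, choose $j$ with $r(\mu)\le t_j\le(1+\gamma)r(\mu)$. By Markov's inequality, $\|f-\mu\|^2\le(1+\gamma)b_j$ with probability at least $e^{-L}$, where
$$L=\log\frac{2t_j}{\gamma^2\sigma^2}\le\frac{\gamma^3t_j}{\sigma^2}+\log\frac2{\gamma^5}.$$
Apply Lemma 2.5 with $\eta=\gamma$. The resulting estimator does not depend on $\mu$, and its risk at $\mu$ is at most $(1+\gamma)b_j+C\sigma^2L/\gamma^2$. This is the stated bound. ∎

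## 6 Discussion

Soft packings determine the minimax risk over every convex set up to constants, and asymptotically exactly once the risk is large compared with $\sigma^2$. The exponent $2/13$ in Theorem 2.8 comes from our method, and we do not know the best remainder. It would be useful to have direct geometric methods for evaluating $\varepsilon^*$, for instance under shape constraints. Our upper bound passes through a minimax theorem, so it is also natural to ask whether an asymptotically exact estimator can be built directly from soft packings. Finally, Lemmas 2.4 and 2.6 use the Euclidean structure of the loss, and we do not know an analogous formula for other norms.
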